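\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\rcost}{\widehat{\mathcal{C}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Two-term expansion of the value function without turnpike: semilinear systems in Hilbert spaces with exactly controllable linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study semilinear control systems on a Hilbert space with a coercive quadratic tracking cost, possibly perturbed by a nonconvex potential. We assume that the cost bounds the state, that the linearized systems are exactly controllable, and that the second-order part of the nonlinearities is compact. We prove that the optimal value in time $T$ either grows superlinearly or has an expansion $cT+h+\mathrm{o}(1)$. No smallness, dissipativity, turnpike property or smoothing effect is assumed, and solutions may blow up. If the system is also globally controllable and the endpoints are fixed, then $h$ is a minimum of sums of a forward and a backward stabilization cost. The expansion applies to wave equations in dimension at most three, with an at most cubic nonlinearity of either sign, controlled from a region satisfying the multiplier condition. A transport equation shows that the compactness assumption cannot be dropped.
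\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

For linear quadratic (LQ) problems governed by an exactly controllable group, such as the wave equation, A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ1} proved that the optimal value is an affine function of the horizon $T$, up to an exponentially small error. We obtain an expansion of the same kind, with remainder $\mathrm{o}(1)$, for the semilinear systems satisfying Assumptions \ref{H1}--\ref{H3} below. The data may be large, and optimal trajectories need not approach any steady state.

Let $X$ and $U$ be real separable Hilbert spaces. Let $A$ generate a $C_0$ semigroup on $X$, and let $B\in L(U,D(A^*)')$ be an admissible, possibly unbounded, control operator (see \cite{TW}). We consider the system
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+F(y(t))+Bu(t)
\end{equation}
and the cost
$$
\cost_{[a,b]}(y,u)=\int_a^b L(y,u)\,dt,\qquad
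L(y,u)=\tfrac12\Vert y-y_d\Vert_Q^2+\tfrac12\Vert u-u_d\Vert_R^2+W(y).
$$
Here $y_d\in X$ and $u_d\in U$ are arbitrary. The operators $Q\in L(X)$ and $R\in L(U)$ are selfadjoint, positive and boundedly invertible, and $\Vert y\Vert_Q^2=\langle Qy,y\rangle$, $\Vert u\Vert_R^2=\langle Ru,u\rangle$. The maps $F:X\to X$ and $W:X\to\R$ are $C^1$, with differentials that are Lipschitz on bounded sets, and $W$ is bounded below.

A \emph{trajectory} on an interval $I$ is a pair $(y,u)\in C(I,X)\times L^2_{loc}(I,U)$ solving \eqref{sys} in the mild sense. Given a sequentially weakly lower semicontinuous function $G:X\times X\to[0,+\infty]$, we define the \emph{value}
\begin{equation}\label{value}
V_T=\inf\big\{\cost_{[0,T]}(y,u)+G(y(0),y(T))\ \mid\ (y,u)\textrm{ is a trajectory on }[0,T]\big\}.
\end{equation}
This covers fixed endpoints, a free final state, and periodic conditions. When the endpoints are fixed to $y_0$ and $y_1$, we write $V_T(y_0,y_1)$.

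We denote by $\Vert\cdot\Vert_\infty$ the supremum norm in time. A \emph{path of size $r$} is a mild solution $y$ of $\dot y=Ay+Bu+g$, for some $u$ and $g$ with $\Vert y\Vert_\infty+\Vert u\Vert_{L^2}+\Vert g\Vert_{L^1}\leq r$. We set
$$
\rho_F(y,y')=F(y')-F(y)-DF(y)(y'-y),
$$
and we define $\rho_W$ in the same way. Our assumptions are the following, for some $T_0>0$.

\begin{enumerate}[label=$\bf(H_\arabic*)$]
\item\label{H1} For every $M$, the states of the trajectories on $[0,T_0]$ of cost at most $M$ are bounded in $C([0,T_0],X)$.
\item\label{H2} For every $r$ there is $C_r$ such that, for every path $y$ of size $r$ on $[0,T_0]$ and every $z_1\in X$, some control $v$ with $\Vert v\Vert_{L^2}\leq C_r\Vert z_1\Vert$ steers $\dot z=Az+DF(y)z+Bv$ from $0$ to $z_1$ in time $T_0$.
\item\label{H3} There is a compact linear operator $J$ from $X$ to a Banach space such that, for every $r$ and all paths $y,y'$ of size $r$ on $[0,T_0]$,
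$$
\int_0^{T_0}\big(\Vert\rho_F(y,y')\Vert+\vert\rho_W(y,y')\vert\big)\,dt\leq C_r\Vert y'-y\Vert_\infty\Vert J(y'-y)\Vert_\infty .
$$
\end{enumerate}

When $F=0$ and $W=0$, these assumptions follow from those of \cite[Theorem 1]{ATZ1}. Assumption \ref{H1} holds as soon as $A$ generates a group and $F$ has at most cubic growth, with no sign condition (see Section \ref{sec_wave_proof}). Assumption \ref{H3} does not require $F$ itself to be compact. For instance, polynomial nonlinearities on $H^s(\mathbb T^d)$, $s>d/2$, satisfy it, with $J$ the embedding into $L^\infty$.

\subsection{Turnpike and main term of the expansion}

Let $\bar V$ be the infimum of $L$ over the constant trajectories. The expansion
\begin{equation}\label{known}
V_T(y_0,y_1)=T\bar V+V_f(y_0)+V_b(y_1)+\mathrm{o}(1)
\end{equation}
is proved in \cite{ATZ1} for LQ problems, and in \cite{ATZ2} for finite-dimensional nonlinear problems under a dissipativity assumption. The terms $V_f$ and $V_b$ are the costs of stabilizing the system, forward and backward in time, to the optimal steady state. A version with free final state appeared earlier in \cite{EKPZ}.

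These proofs rest on the turnpike property, by which optimal trajectories stay most of the time near that steady state (see the survey \cite{TZ}). For nonlinear infinite-dimensional systems, this property has been obtained under smallness conditions \cite{TZZ,Pighin}. For globally Lipschitz wave equations it is known when the target is an uncontrolled steady state \cite{EGPZ}.

In our setting even the first term of \eqref{known} can be wrong (see Remark \ref{rem_periodic}). We replace $\bar V$ with
$$
c=\liminf_{T\to+\infty}\frac{V_T}{T}\in(-\infty,+\infty].
$$
Call a trajectory on $[0,T]$ \emph{feasible} if $G(y(0),y(T))<+\infty$. Then $c$ is finite as soon as one feasible trajectory visits some state twice, because the loop can be repeated.

\section{Two-term asymptotic expansion. Main result}

\subsection{A preliminary comment}

For Tonelli Lagrangians on a compact manifold, the convergence of $V_T-cT$ is a theorem of Fathi \cite{Fathi}. It has been extended to less regular Hamiltonians \cite{DS}, to sub-Riemannian Lagrangians \cite{SM}, and to the compact space of probability measures on a torus \cite{CM,BZ}. The paper \cite{BZ} also shows that convergence can fail for measures on $\R^d$. In Hilbert spaces, a convergence theorem is known for equations with noise \cite{HMR}. We do not know of such a result for a nonlinear wave equation with arbitrary data.

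Two steps of the classical argument fail for a system without smoothing. First, bounded sets of states are not compact, while the cost is not weakly continuous. Second, one cannot adjust the duration of a trajectory by reparametrizing time, since this creates an error proportional to $\dot y$, which does not belong to $X$. Theorem \ref{thm_counter} below shows that convergence can indeed fail.

Our main tool is a nonlinear substitute for the exponential dichotomy used in \cite{ATZ1} (Lemma \ref{lem_dicho}). It shows that optimality supplies the missing compactness and time regularity, up to errors that decay exponentially away from the two ends of $[0,T]$.

\subsection{Forward and backward stabilization problems}

The next assumption is not needed for the expansion. We use it to interpret the second term.
\begin{enumerate}[label=$\bf(H_C)$]
\item\label{HC} For all $x,x'\in X$ there is $T>0$ such that $V_T(x,x')<+\infty$.
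\end{enumerate}
Under \ref{HC}, the constant $c$ of the problem with fixed endpoints is finite, is independent of $(y_0,y_1)$, and satisfies $c\leq\bar V$. To see this, attach fixed arcs to the ends of a trajectory.

For $a\in X$, we define the \emph{forward stabilization cost}
$$
V_f(y_0,a)=\inf\ \liminf_{n\to+\infty}\int_0^{t_n}(L(y,u)-c)\,dt .
$$
The infimum is over the trajectories on $[0,+\infty)$ with $y(0)=y_0$, and over the sequences $t_n\to+\infty$ with $y(t_n)\to a$. The \emph{backward stabilization cost} is
$$
V_b(y_1,a)=\inf\ \liminf_{n\to+\infty}\int_{-t_n}^0(L(y,u)-c)\,dt ,
$$
where the trajectories are now defined on $(-\infty,0]$, with $y(0)=y_1$ and $y(-t_n)\to a$.

\subsection{Main result}

\begin{theorem}\label{thm_main}
Assume \ref{H1}--\ref{H3} and $c<+\infty$. Then $V_T$ is finite for all large $T$, and there is $h\in\R$ such that
\begin{equation}\label{expansion}
V_T=cT+h+\mathrm{o}(1)
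\end{equation}
as $T\to+\infty$. Moreover, uniformly for $s\in[0,1]$,
\begin{equation}\label{marginal}
V_{T+s}-V_T=cs+\mathrm{o}(T^{-1/2}).
\end{equation}
\end{theorem}

For fixed endpoints we write $h(y_0,y_1)$. Three propositions complete the theorem. The first describes what replaces the turnpike.

\begin{proposition}\label{prop_traj}
Under the assumptions of Theorem \ref{thm_main}, optimal trajectories $(y_T,u_T)$ exist for large $T$, and $\Vert y_T\Vert_\infty$ is bounded independently of $T$. There is a compact set $\mathcal K\subset X$ such that, for every $\eta>0$, there is $\tau>0$ for which every optimal trajectory satisfies
$$
\operatorname{dist}(y_T(t),\mathcal K)\leq\eta\qquad\forall t\in[\tau,T-\tau].
$$
The set $\mathcal K$ is a union of trajectories defined on $\R$ whose states are Lipschitz in time with values in $X$. If $B$ is bounded, then $\mathcal K$ is a bounded subset of $D(A)$.
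\end{proposition}

The second identifies $h$, and shows that the separated form \eqref{known} is generic once $\bar V$ is replaced with $c$. Fix a dense sequence $(p_k,\theta_k)_{k\geq1}$ in $X\times\R$, and set
$$
W_k(y)=k^{-2}(1+\Vert p_k\Vert)^{-2}\cos(\langle p_k,y\rangle+\theta_k).
$$

\begin{proposition}\label{prop_split}
Assume \ref{H1}--\ref{H3} and \ref{HC}.
\begin{enumerate}[label=(\roman*)]
\item There is a nonempty relatively compact set $\mathcal A\subset X$ such that, for all $y_0,y_1\in X$,
\begin{equation}\label{split}
V_T(y_0,y_1)=cT+\min_{a\in\mathcal A}\big(V_f(y_0,a)+V_b(y_1,a)\big)+\mathrm{o}(1).
\end{equation}
\item Replace $W$ with $W+\sum_k\alpha_kW_k$. For $\alpha$ in a dense $G_\delta$ subset of $\ell^1$, every $a\in\mathcal A$ attains the minimum in \eqref{split}, for all $y_0,y_1$.
\end{enumerate}
\end{proposition}

The third shows that, when $F$ itself is compact along paths, the nonlinearity changes the second term found in \cite{ATZ1} only by a weakly continuous function.

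\begin{proposition}\label{prop_riccati}
In addition to \ref{H1}--\ref{H3} and \ref{HC}, assume that $A$ generates a group, that $B$ is bounded, that $(A,B)$ is exactly controllable, and that paths of size $r$ satisfy
\begin{equation}\label{Fcompact}
\int_0^{T_0}\Vert F(y')-F(y)\Vert\,dt\leq C_r\Vert J(y'-y)\Vert_\infty .
\end{equation}
Let $P$ and $N$ be the positive and the negative solution of $A^*\mathtt X+\mathtt XA-\mathtt XBR^{-1}B^*\mathtt X=-Q$. Then
$$
(y_0,y_1)\mapsto h(y_0,y_1)-\tfrac12\langle Py_0,y_0\rangle+\tfrac12\langle Ny_1,y_1\rangle
$$
is sequentially weakly continuous on $X\times X$.
\end{proposition}

\begin{remark}\label{rem_dissip}
In Proposition \ref{prop_split}, suppose that the problem is strictly dissipative at an optimal steady state $\bar y$. By this we mean that all trajectories satisfy
$$
\int_a^b(L-\bar V)\,dt\geq S(y(b))-S(y(a))+\int_a^b\beta(\Vert y-\bar y\Vert)\,dt,
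$$
where $S$ is bounded on bounded sets, and $\beta$ is continuous and strictly increasing with $\beta(0)=0$. Then $c=\bar V$ and $\mathcal A=\{\bar y\}$, so that \eqref{split} becomes an infinite-dimensional nonlinear version of \eqref{known}.
\end{remark}

\begin{remark}
Several ingredients of the proofs have precedents. Bounding $V_T-cT$ by cutting out loops goes back at least to Leizarowitz \cite{Leizarowitz}. The use of recurrence comes from weak KAM theory \cite{Fathi,DS}, and the genericity argument follows Ma\~n\'e \cite{Mane}. Lemma \ref{lem_dicho} starts from the duality identity used for LQ problems in \cite{PZ}. Its conclusion is an analogue, for two-point boundary value problems, of the regularity and quasi-stability estimates for attractors of damped equations \cite{HR,CL}.
\end{remark}

\section{Proof of Theorem \ref{thm_main} and of the subsequent statements}

\subsection{Preliminary}

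Rescaling time and adding a constant to $W$, we assume that $T_0=1$ and $W\geq0$. The problem is autonomous, so the assumptions hold on every unit interval. A \emph{window} is a trajectory on a unit interval, identified with its translate to $[0,1]$.

Choose $e_k\in D(A^*)$, with dense span in $X$, such that $\sum_k\Vert e_k\Vert_{D(A^*)}^2\leq1$, and set $\vert x\vert_*^2=\sum_k\langle x,e_k\rangle^2$. This norm induces the weak topology on bounded sets. Since $J$ is compact, $\Vert Jx\Vert\leq\eta\Vert x\Vert+C_\eta\vert x\vert_*$ for every $\eta>0$.

If $\dot z=Az+Bv+g$, testing the equation against the $e_k$ gives
\begin{equation}\label{weaklip}
\vert z(t)-z(s)\vert_*\leq C\int_s^t(\Vert z\Vert+\Vert v\Vert+\Vert g\Vert),\qquad s\leq t.
\end{equation}
On a unit interval $I$, we can therefore compare $\vert z(t)\vert_*$ with the mean of $\vert z\vert_*$ over a short interval containing $t$. This gives, for every $\eta>0$,
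\begin{equation}\label{interp}
\Vert Jz\Vert_\infty\leq\eta\big(\Vert z\Vert_\infty+\Vert v\Vert_{L^2}+\Vert g\Vert_{L^2}\big)+C_\eta\Big(\int_I\vert z\vert_*^2\,dt\Big)^{1/2}.
\end{equation}

Now let $y$ be a path on a compact interval of length at least $1$. Let $\dot z_n=Az_n+Bv_n+g_n$, with $z_n$ bounded in $L^\infty$, $v_n$ and $g_n$ bounded in $L^2$, and $z_n(t)\rightharpoonup0$ for every $t$. By \eqref{interp}, dominated convergence and \ref{H3},
\begin{equation}\label{weakcont}
\Vert Jz_n\Vert_\infty\to0,\qquad \Vert\rho_F(y,y+z_n)\Vert_{L^1}\to0,\qquad\int W(y+z_n)\,dt\to\int W(y)\,dt.
\end{equation}

For a path $y$ of size $r$ on $[0,1]$, consider the linearized equation
\begin{equation}\label{lin}
\dot z=Az+DF(y)z+Bv+g .
\end{equation}
Using \ref{H2} and controls of minimal norm, we obtain a linear operator
$$
S_y:(z_0,z_1,g)\in X\times X\times L^1\ \mapsto\ (z,v)\in C([0,1],X)\times L^2
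$$
such that \eqref{lin} holds with $z(0)=z_0$ and $z(1)=z_1$. Its norm is bounded in terms of $r$.

\begin{lemma}\label{lem_correct}
For every $r$ there are $\delta_r,C_r>0$ with the following property. Let $\dot y=Ay+F(y)+Bu+e$ on $[0,1]$, with $\Vert y\Vert_\infty+\Vert u\Vert_{L^2}\leq r$. Let $x_0,x_1\in X$, and assume that
$$
\delta=\Vert e\Vert_{L^1}+\Vert x_0-y(0)\Vert+\Vert x_1-y(1)\Vert\leq\delta_r .
$$
Then some window $(y+z,u+v)$ joins $x_0$ to $x_1$, with $\Vert z\Vert_\infty+\Vert v\Vert_{L^2}\leq C_r\delta$. Its cost differs from $\cost_{[0,1]}(y,u)$ by at most $C_r\delta$.
\end{lemma}

\begin{proof}
It suffices to solve
$$
(z,v)=S_y\big(x_0-y(0),\ x_1-y(1),\ \rho_F(y,y+z)-e\big).
$$
On the ball of radius $2\Vert S_y\Vert\delta$, the map $z\mapsto\rho_F(y,y+z)$ vanishes at $0$ and has Lipschitz constant $\mathrm O(\delta)$. The contraction principle applies if $\delta_r$ is small.
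\end{proof}

\begin{lemma}\label{lem_weak}
Let $T\geq1$, and let $(y_n,u_n)$ be trajectories on $[0,T]$ with bounded costs. Along a subsequence, $u_n\rightharpoonup u$ in $L^2$ and $y_n(t)\rightharpoonup y(t)$ for every $t$, where $(y,u)$ is a trajectory and $\cost_{[0,T]}(y,u)\leq\liminf\cost_{[0,T]}(y_n,u_n)$. In particular, $V_T$ is attained when it is finite.
\end{lemma}

\begin{proof}
By \ref{H1} the $y_n$ are uniformly bounded. We may assume that $y_n(0)$ converges weakly, and that $u_n\rightharpoonup u$ and $F(y_n)\rightharpoonup g$ in $L^2$. By linearity, $y_n(t)\rightharpoonup y(t)$ for every $t$, where $\dot y=Ay+Bu+g$. By \eqref{weakcont}, $F(y_n)-F(y)-DF(y)(y_n-y)\to0$ in $L^1$. Since $DF(y)(y_n-y)\rightharpoonup0$, we get $g=F(y)$. Finally, the integral of $W$ converges by \eqref{weakcont}, and the rest of the cost is convex and continuous.
\end{proof}

The next lemma allows us to switch, at bounded cost, between trajectories that are only weakly close.

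\begin{lemma}\label{lem_types}
For every $M$, the windows of cost at most $M$ can be divided into finitely many \emph{types}, and there is $K$ such that $V_1(y(0),y'(1))\leq K$ whenever $(y,u)$ and $(y',u')$ have the same type.
\end{lemma}

\begin{proof}
The final states of these windows form a bounded set, which is totally bounded for $\vert\cdot\vert_*$. It is thus enough to find $\delta,K>0$ such that $\vert y(1)-y'(1)\vert_*\leq\delta$ implies $V_1(y(0),y'(1))\leq K$.

Otherwise there are windows with $\vert y_n(1)-y_n'(1)\vert_*\to0$ and $V_1(y_n(0),y_n'(1))\to+\infty$. Passing to a subsequence, let $(y,u)$ be the weak limit of $(y_n,u_n)$ given by Lemma \ref{lem_weak}, and set
$$
(z_n,v_n)=S_y\big(y_n(0)-y(0),\ y_n'(1)-y(1),\ 0\big).
$$
The arguments of $S_y$ tend weakly to $0$, hence so does $z_n(t)$ for every $t$. The bounded pairs $(y+z_n,u+v_n)$ join $y_n(0)$ to $y_n'(1)$. They solve \eqref{sys} up to the error $-\rho_F(y,y+z_n)$, which tends to $0$ in $L^1$ by \eqref{weakcont}. Lemma \ref{lem_correct} then bounds $V_1(y_n(0),y_n'(1))$ for large $n$, a contradiction.
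\end{proof}

\subsection{A first bound on the second term}

From now on $c<+\infty$. We introduce the \emph{reduced cost} $\rcost_{[a,b]}=\cost_{[a,b]}-c(b-a)$, and we set
$$
\varphi(T)=V_T-cT,\qquad h=\liminf_{T\to+\infty}\varphi(T).
$$

\begin{lemma}\label{lem_lower}
There is $C_0$, depending on $G$ only through $c$, such that $\rcost_{[a,b]}\geq-C_0$ on every subinterval of every feasible trajectory.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_types} with $M=c+1$, and let $p$ be the number of types. Call a window \emph{cheap} if its cost is at most $M$.

Suppose that the windows $[s,s+1]$ and $[t,t+1]$ of a feasible trajectory are cheap and of the same type, with $t\geq s+1$. Go from $y(t)$ to $y(s+1)$ in time $1$, at cost at most $K$, and then follow $y$ back to $y(t)$. This loop has duration $t-s$ and cost at most $K+\cost_{[s,t]}$. It can be inserted any number of times without changing the endpoints. By definition of $c$, its mean cost is at least $c$. Hence $\rcost_{[s,t]}\geq-K$.

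Cut $[a,b]$ into consecutive windows and a remainder of length less than $1$. Group together all windows from the first cheap one to the last one of the same type. This group has reduced cost at least $-K-c$. Repeat the operation on the windows that follow. No type is used twice, so there are at most $p$ groups. The other windows are not cheap and have positive reduced cost. We can take $C_0=p(K+c)+c$.
\end{proof}

\begin{lemma}\label{lem_finite}
The number $h$ is finite.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_lower}, $h\geq-C_0$. For every integer $n\geq2$, some feasible trajectory $(y_n,u_n)$ has reduced cost at most $1$ on an interval $[a_n,a_n+n]$. Indeed, otherwise $\varphi(T)\geq\lfloor T/n\rfloor-C_0$ for all $T$, contrary to the definition of $c$.

By Lemma \ref{lem_lower}, every subinterval of $[a_n,a_n+n]$ has reduced cost at most $1+2C_0$. Apply Lemma \ref{lem_types} with $M=c+1+2C_0$. For $n$ in an infinite set, the first windows of these intervals all have one type, and so do the last windows. Fix an element $m$ of this set.

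In $(y_m,u_m)$, replace the arc over $[a_m,a_m+m]$ with three arcs: a window from $y_m(a_m)$ to $y_n(a_n+1)$, the arc of $y_n$ over $[a_n+1,a_n+n-1]$, and a window from $y_n(a_n+n-1)$ to $y_m(a_m+m)$. Their total reduced cost is at most $2K+1+2C_0$. The new trajectories have the endpoints of $y_m$, bounded reduced costs, and durations tending to $+\infty$. Hence $h<+\infty$.
\end{proof}

\subsection{A dichotomy estimate for extremals}

An \emph{extremal} on an interval $I$ is a triple $\xi=(y,u,\lambda)$, where $(y,u)$ is a trajectory and $\lambda\in C(I,X)$, such that
\begin{equation}\label{dual}
\langle\lambda(b),z(b)\rangle-\langle\lambda(a),z(a)\rangle=\int_a^b\big(DL(y,u)(z,v)+\langle\lambda,g\rangle\big)\,dt
\end{equation}
for every $[a,b]\subset I$ and every solution $(z,v,g)$ of \eqref{lin} on $[a,b]$. This is a weak form, meaningful for unbounded $B$, of the Pontryagin system
$$
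\dot\lambda=-A^*\lambda-DF(y)^*\lambda+Q(y-y_d)+\nabla W(y),\qquad R(u-u_d)=B^*\lambda .
$$
An \emph{$M$-extremal} is an extremal, on an interval of length at least $2$, all of whose windows have cost at most $M$. It is \emph{complete} if $I=\R$.

\begin{lemma}\label{lem_pmp}
Along an $M$-extremal, $\Vert y\Vert_\infty$ and $\Vert\lambda\Vert_\infty$ are bounded in terms of $M$. If $T\geq2$ and $\varphi(T)\leq\Lambda$, then every optimal trajectory lifts to an $M$-extremal with $M=c+\Lambda+2C_0$.
\end{lemma}

\begin{proof}
The state is bounded by \ref{H1}. To bound $\langle\lambda(t),\zeta\rangle$ for $\zeta\in X$, use \eqref{dual} with $S_y(\zeta,0,0)$ on $[t,t+1]$, or with $S_y(0,\zeta,0)$ on $[t-1,t]$.

Let $(y,u)$ be optimal. The bound on its windows follows from Lemma \ref{lem_lower} and from $G\geq0$. This trajectory minimizes the cost among those with the same endpoints. By the implicit function theorem, the map sending a control to the final state is defined and $C^1$ near $u$. Its differential is onto by \ref{H2}. The Lagrange multiplier rule gives $\lambda_1\in X$ such that
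$$
\langle\lambda_1,z(T)\rangle=\int_0^TDL(y,u)(z,v)\,dt
$$
for all solutions of \eqref{lin} with $z(0)=0$ and $g=0$.

Let $\lambda$ be the mild solution of the adjoint equation with $\lambda(T)=\lambda_1$. The usual duality of mild solutions gives \eqref{dual} when $v=0$. If $z(a)=0$ and $g=0$, extend $v$ by zero outside $[a,b]$, and subtract \eqref{dual} on $[b,T]$ from the multiplier rule. This gives \eqref{dual} on $[a,b]$. The general case follows by linearity.
\end{proof}

\begin{lemma}\label{lem_dicho}
For every $M$ there are $C,\nu>0$ with the following property. Let $n\geq1$ be an integer, and let $(z,v,\mu)=(y'-y,u'-u,\lambda'-\lambda)$ be the difference of two $M$-extremals on $[t-n,t+n]$. Then
$$
\Vert z(t)\Vert+\Vert\mu(t)\Vert+\Vert v\Vert_{L^2(t,t+1)}\leq C(e^{-\nu n}+E),
$$
where $E^2=\max_{-n\leq k<n}\int_{t+k}^{t+k+1}\vert z\vert_*^2$.
\end{lemma}

\begin{proof}
We may take $t=0$, and also $n\geq4$ because the left-hand side is bounded. Set
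$$
I_k=[k,k+1],\qquad D_k=\int_{I_k}(\Vert z\Vert_Q^2+\Vert v\Vert_R^2),\qquad m_k=\langle\mu(k),z(k)\rangle,
$$
and let $\vert k\vert\leq n-1$.

At some time in $I_{k-1}$ we have $\Vert z\Vert^2\leq CD_{k-1}$. Starting from that time, Gronwall's lemma and the admissibility of $B$ give
\begin{equation}\label{zsup}
\sup_{I_k}\Vert z\Vert^2\leq C(D_{k-1}+D_k).
\end{equation}
Next, take $\zeta_0\in X$ and $(\zeta,\chi)=S_y(\zeta_0,0,0)$ on $I_k$. This pair solves the equation linearized along $y'$, with source $(DF(y)-DF(y'))\zeta$. Subtracting the two identities \eqref{dual} yields
$$
-\langle\mu(k),\zeta_0\rangle=\int_{I_k}\Big(\big(DL(y',u')-DL(y,u)\big)(\zeta,\chi)+\big\langle\lambda',(DF(y)-DF(y'))\zeta\big\rangle\Big).
$$
Therefore
\begin{equation}\label{musup}
\Vert\mu(k)\Vert^2\leq CD_k,\qquad\vert m_k\vert\leq C_1(D_{k-1}+D_k).
\end{equation}

The pair $(z,v)$ itself solves the equation linearized along $y$, with source $\rho_F(y,y')$. It also solves the equation linearized along $y'$, with source $-\rho_F(y',y)$. Subtracting again,
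\begin{multline*}
m_{k+1}-m_k=D_k+\int_{I_k}\big(\rho_W(y,y')+\rho_W(y',y)\big)\\
-\int_{I_k}\big(\langle\lambda,\rho_F(y,y')\rangle+\langle\lambda',\rho_F(y',y)\rangle\big).
\end{multline*}
By \ref{H3}, the two integrals are bounded by $C\sup_{I_k}\Vert z\Vert\,\sup_{I_k}\Vert Jz\Vert$. Apply \eqref{interp} with $g=F(y')-F(y)$ and $\eta$ small, then \eqref{zsup} and Young's inequality. We obtain
$$
D_k\leq m_{k+1}-m_k+\tfrac14(D_{k-1}+D_k)+CE^2 .
$$

Let $\Sigma_j=\sum_{\vert k\vert\leq j}D_k$. For $1\leq j\leq n-2$, summing over $\vert k\vert\leq j$ and using \eqref{musup} gives
$$
\Sigma_{j-1}\leq\Sigma_j\leq C_1(\Sigma_{j+1}-\Sigma_{j-1})+\tfrac12\Sigma_{j+1}+CjE^2 .
$$
Thus $\Sigma_{j-1}\leq\theta\,\Sigma_{j+1}+CjE^2$, where $\theta=(C_1+\frac12)/(C_1+1)<1$. Iterate this over $j=2,4,\ldots$, and use $\Sigma_{n-1}\leq Cn$. The result is $\Sigma_1\leq Cn\theta^{n/2}+CE^2$. We conclude with \eqref{zsup} and \eqref{musup} for $k=0$.
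\end{proof}

\begin{lemma}\label{lem_reg}
Fix $M$.
\begin{enumerate}[label=(\roman*)]
\item Let $0\leq\varepsilon\leq1$. If $t$ is at distance at least $\tau\in[3,+\infty]$ from the ends of the interval of definition of an $M$-extremal, then
$$
\Vert y(t+\varepsilon)-y(t)\Vert+\Vert\lambda(t+\varepsilon)-\lambda(t)\Vert\leq C(\varepsilon+e^{-\nu\tau}).
$$
\item A sequence of $M$-extremals on intervals $[-\tau_n,\tau_n]$, with $\tau_n\to+\infty$, has a subsequence converging to a complete $M$-extremal. The convergence is locally uniform in the norm of $X$ for $y$ and $\lambda$, and in $L^2_{loc}$ for $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma \ref{lem_dicho} to the extremal and its translate by $\varepsilon$. By \eqref{weaklip},
$$
\vert y(s+\varepsilon)-y(s)\vert_*^2\leq C\varepsilon\int_s^{s+\varepsilon}(1+\Vert u\Vert^2).
$$
Integrating in $s$ over a unit interval gives $E\leq C\varepsilon$.

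For (ii), Lemma \ref{lem_weak} and a diagonal extraction give a subsequence whose states converge weakly at every time. By Lemma \ref{lem_dicho} and dominated convergence, this subsequence is Cauchy in the stated topology. To pass to the limit in \eqref{dual}, view a solution of \eqref{lin} along the limit $y$ as a solution along $y_n$ with source $g+(DF(y)-DF(y_n))z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_main_proof}

Let $M=c+h+1+2C_0$.

\paragraph{Step 1. Semiconcavity with respect to the horizon.}
We claim that, if $T$ is large, $\varphi(T)\leq h+1$ and $0\leq s\leq\sqrt T$, then
\begin{equation}\label{semiconcave}
\varphi(T+s)+\varphi(T-s)-2\varphi(T)\leq C\,\frac{1+s^2}{T}.
\end{equation}

Let $(y,u,\lambda)$ be an optimal $M$-extremal on $[0,T]$. For $t\in[1,T]$ and $x$ close to $y(t)$, we have
\begin{equation}\label{sensitivity}
V_1(y(t-1),x)\leq\cost_{[t-1,t]}+\langle\lambda(t),x-y(t)\rangle+C\Vert x-y(t)\Vert^2 .
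\end{equation}
Indeed, the correction $(z,v)$ of Lemma \ref{lem_correct} has size $\mathrm O(\Vert x-y(t)\Vert)$, and it solves \eqref{lin} with a source of quadratic size. We expand the cost to first order and use \eqref{dual}.

Set $n=\lfloor T/8\rfloor$, $\varepsilon=s/n$ and $\delta=(1+s)/T$. For $1\leq k\leq n$, set
$$
t_k=T/4+3k,\qquad\Delta_k=y(t_k+\varepsilon)-y(t_k).
$$
By Lemma \ref{lem_reg}(i), both $\Delta_k$ and $\lambda(t_k+\varepsilon)-\lambda(t_k)$ are $\mathrm O(\delta)$.

We first shorten the trajectory. For each $k$, replace the window $[t_k-1,t_k]$ with one that ends at $y(t_k+\varepsilon)$, and delete the arc over $[t_k,t_k+\varepsilon]$. By \eqref{sensitivity},
$$
V_{T-s}\leq V_T+\sum_{k=1}^n\Big(\langle\lambda(t_k),\Delta_k\rangle-\cost_{[t_k,t_k+\varepsilon]}+C\delta^2\Big).
$$
To lengthen the original trajectory, replace instead the window $[t_k+\varepsilon-1,t_k+\varepsilon]$ with one that ends at $y(t_k)$, and then run through the arc over $[t_k,t_k+\varepsilon]$. This gives
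$$
V_{T+s}\leq V_T+\sum_{k=1}^n\Big(-\langle\lambda(t_k+\varepsilon),\Delta_k\rangle+\cost_{[t_k,t_k+\varepsilon]}+C\delta^2\Big).
$$
Add the two inequalities. Since $\langle\lambda(t_k)-\lambda(t_k+\varepsilon),\Delta_k\rangle=\mathrm O(\delta^2)$, the total error is $\mathrm O(n\delta^2)$. This proves \eqref{semiconcave}.

\paragraph{Step 2. A recurrent extremal.}
By Lemma \ref{lem_reg}(ii), the complete $M$-extremals form a compact metrizable space. On its product with $\R$, consider the continuous flow
$$
\Theta_t(\xi,\sigma)=\Big(\xi(t+\cdot),\ \sigma+\int_0^t(L(\gamma,v)-c)\Big),\qquad\xi=(\gamma,v,\lambda).
$$
It commutes with translations in $\sigma$. We call $\xi$ \emph{recurrent} if $(\xi,0)$ belongs to a compact minimal set of this flow. By Birkhoff's recurrence theorem, a point of such a set returns to each of its neighborhoods with bounded gaps. For a recurrent $\xi$ and every $\eta>0$, the set
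$$
\mathcal R_\eta=\big\{b>0\ \mid\ \Vert\gamma(b)-\gamma(0)\Vert\leq\eta,\ \vert\rcost_{[0,b]}(\gamma,v)\vert\leq\eta\big\}
$$
therefore meets every subinterval of $(0,+\infty)$ of some length $\ell_\eta$.

Choose $T_n\to+\infty$ with $\varphi(T_n)\to h$, and optimal $M$-extremals $\xi_n=(y_n,u_n,\lambda_n)$ on $[0,T_n]$. Let $\Xi$ be the set of all limits, along subsequences, of translates $\xi_n(t_n+\cdot)$ with $t_n\to+\infty$ and $T_n-t_n\to+\infty$. This set is nonempty by Lemma \ref{lem_reg}(ii), closed by a diagonal argument, and invariant under translations.

By Lemma \ref{lem_lower}, the reduced cost of an element of $\Xi$ on any interval lies in $[-C_0,h+2C_0]$. Hence every orbit of $\Theta$ in $\Xi\times\R$ is relatively compact, and its closure contains a minimal set. It follows that $\Xi$ contains a recurrent extremal $\xi=(\gamma,v,\lambda)$.

\paragraph{Step 3. Convergence.}
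Let $\eta>0$ be small. Choose $n$ and $t\in[1,T_n-1]$ such that $\varphi(T_n)\leq h+\eta$ and $\Vert y_n(t)-\gamma(0)\Vert\leq\eta$. For $b\in\mathcal R_\eta$, insert the arc of $\gamma$ over $[0,b]$ into $y_n$ at time $t$. The two mismatches have size at most $2\eta$, and Lemma \ref{lem_correct} removes them on the two adjacent windows of $y_n$. Thus
$$
\varphi(T_n+b)\leq h+C_2\eta\qquad\forall b\in\mathcal R_\eta,
$$
where $C_2$ does not depend on $\eta$. We take $C_2\eta\leq1$.

Every large $T$ can now be written as $T'+s$, with $\varphi(T')\leq h+C_2\eta$ and $0\leq s\leq\ell_\eta$. By \eqref{semiconcave} at $T'$,
$$
\varphi(T)\leq2(h+C_2\eta)-\varphi(T'-s)+C(1+\ell_\eta^2)/T'.
$$
Since $\liminf\varphi=h$, we obtain $\limsup\varphi\leq h+2C_2\eta$. Letting $\eta\to0$ proves \eqref{expansion}.

\paragraph{Step 4. Proof of \eqref{marginal}.}
We now know that \eqref{semiconcave} holds for all large $T$. Let $s\in[1,2]$, $\eta>0$, $m=\lceil\eta\sqrt T\rceil$ and $a_j=\varphi(T+js)$. For $\vert j\vert\leq m$, the second differences of $(a_j)$ are at most $C/T$. Summing them twice gives
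$$
\frac{a_m-a_0}{m}-\frac{Cm}{T}\leq a_1-a_0\leq\frac{a_0-a_{-m}}{m}+\frac{Cm}{T}.
$$
Since $a_{\pm m}-a_0\to0$, we get $\limsup\sqrt T\,\vert a_1-a_0\vert\leq C\eta$, uniformly in $s$. This proves \eqref{marginal} for $s\in[1,2]$. An increment of length $s\in[0,1]$ is the difference of increments of lengths $s+1$ and $1$. \qed

\subsection{Proof of Proposition \ref{prop_traj}}

For all large $T$, Theorem \ref{thm_main} and Lemmas \ref{lem_weak} and \ref{lem_pmp} show that optimal trajectories exist and lift to $M$-extremals, with $M$ as above. In particular their states are uniformly bounded.

Let $\mathcal K$ be the set of states of the complete $M$-extremals. It is compact by Lemma \ref{lem_reg}(ii). The same lemma shows that $\operatorname{dist}(y_{T_n}(t_n),\mathcal K)\to0$ whenever $t_n\to+\infty$ and $T_n-t_n\to+\infty$, which is the required estimate. Complete $M$-extremals have Lipschitz states by Lemma \ref{lem_reg}(i).

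If $B$ is bounded, taking $z=0$ and $g=-Bv$ in \eqref{dual} gives $u=u_d+R^{-1}B^*\lambda$, so the control is bounded. Duhamel's formula and the Lipschitz bound then give $\Vert e^{\varepsilon A}x-x\Vert\leq C\varepsilon$ for $x\in\mathcal K$ and $\varepsilon\leq1$. Since $X$ is reflexive, $x\in D(A)$ and $\Vert Ax\Vert\leq C$. \qed

\subsection{Proof of Proposition \ref{prop_split} and of Remark \ref{rem_dissip}}

Under \ref{HC}, Lemma \ref{lem_lower} applies to every trajectory, with a single constant $C_0$. Concatenation gives
\begin{equation}\label{triangle}
h(x,x'')\leq h(x,x')+h(x',x''),
\end{equation}
and either term on the right may be replaced with the corresponding $V_\tau-c\tau$. In particular $h(x,x)\geq0$.

Let $\mathcal A$ be the set of points $\gamma(0)$, where $(\gamma,v,\lambda)$ ranges over the recurrent $M$-extremals, for all $M$. Translates of a recurrent extremal are recurrent. Along such an extremal, every interval is therefore the initial part of an interval of reduced cost at most $1$. By Lemma \ref{lem_lower}, it is a $(c+1+C_0)$-extremal. Hence $\mathcal A$ is relatively compact.

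Let $\xi$ be recurrent, let $a=\gamma(0)$, and let $x$ belong to the closure of $\gamma(\R)$. Then $x=\gamma'(0)$ for some point $(\xi',\sigma)$ of the minimal set containing $(\xi,0)$. The forward orbit of each of these two points accumulates at the other. Lemma \ref{lem_correct} gives $h(a,x)\leq\sigma$ and $h(x,a)\leq-\sigma$. Thus
\begin{equation}\label{static}
h(a,x)+h(x,a)\leq0,\qquad\textrm{and in particular}\qquad h(a,a)=0 .
\end{equation}

\paragraph{Proof of (i).}
We first show that $V_f(y_0,a)=h(y_0,a)$ for $a\in\mathcal A$. Given $\eta>0$, go from $y_0$ to $a$ with reduced cost at most $h(y_0,a)+\eta$. Then follow loops at $a$, of durations at least $1$ and reduced costs at most $2^{-k}\eta$, for $k\geq1$. This gives $V_f(y_0,a)\leq h(y_0,a)+2\eta$.

Conversely, let a trajectory from $y_0$ satisfy $y(t_n)\to a$, with $t_n\to+\infty$ and $\rcost_{[0,t_n]}$ bounded above. By Lemma \ref{lem_lower}, the windows $[t_n-1,t_n]$ have bounded costs. Lemma \ref{lem_correct} then gives $V_{t_n}(y_0,a)-ct_n\leq\rcost_{[0,t_n]}+\mathrm o(1)$. Hence $h(y_0,a)\leq V_f(y_0,a)$. In the same way, $V_b(y_1,a)=h(a,y_1)$.

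By \eqref{triangle}, $h(y_0,y_1)\leq h(y_0,a)+h(a,y_1)$ for every $a$. Take for $a$ the point $\gamma(0)$ found in Step 2 of Section \ref{sec_main_proof}, so that $y_n(t_n)\to a$ along a subsequence. Lemma \ref{lem_correct} gives
$$
V_{t_n}(y_0,a)+V_{T_n-t_n}(a,y_1)\leq V_{T_n}(y_0,y_1)+\mathrm o(1).
$$
Subtracting $cT_n$ and passing to the limit yields the reverse inequality for this $a$. This proves \eqref{split}.

\paragraph{Proof of (ii).}
The perturbation $\sum_k\alpha_kW_k$ is bounded and has a Lipschitz gradient. Its remainder at $(y,y+z)$ is at most $\Vert\alpha\Vert_{\ell^1}\Vert J'z\Vert^2$, where
$$
J'z=\Big(\frac{\langle p_k,z\rangle}{k(1+\Vert p_k\Vert)}\Big)_{k\geq1}
$$
defines a compact operator from $X$ to $c_0$. All assumptions are thus preserved. The constant $c(\alpha)=\lim V_T/T$ is concave and Lipschitz on $\ell^1$. By Mazur's theorem, it is G\^ateaux differentiable on a dense $G_\delta$ set. Fix $\alpha$ in that set.

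Let $(\gamma,v,\lambda)$ be recurrent for the parameter $\alpha$. Let $\pi$ be a weak limit point of the measures $\frac1T\int_0^T\delta_{\gamma(t)}\,dt$, which are supported in the compact closure of $\gamma(\R)$. Applying Lemma \ref{lem_lower} to $(\gamma,v)$ with the parameter $\alpha+\alpha'$, we get
$$
c(\alpha+\alpha')\leq c(\alpha)+\sum_k\alpha_k'\int W_k\,d\pi\qquad\forall\alpha'\in\ell^1 .
$$
Hence $\int W_k\,d\pi=\partial c/\partial\alpha_k$ for every $k$. These numbers determine the characteristic functional of $\pi$, so $\pi$ does not depend on $\gamma$.

The closures of the ranges of any two recurrent extremals therefore meet. By \eqref{triangle} and \eqref{static}, $h(a,a')+h(a',a)\leq0$ for all $a,a'\in\mathcal A$. Using \eqref{triangle} again,
$$
h(y_0,a')+h(a',y_1)\leq h(y_0,a)+h(a,y_1).
$$
By symmetry, the two sides are equal.

\paragraph{Proof of Remark \ref{rem_dissip}.}
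Along a recurrent extremal, strict dissipativity gives
$$
\int_0^t\beta(\Vert\gamma-\bar y\Vert)\leq(c-\bar V)t+C .
$$
Since $c\leq\bar V$, we get $c=\bar V$, and the integral converges. As $\gamma$ is Lipschitz, $\gamma(t)\to\bar y$. Recurrence forces $\gamma(0)=\bar y$. \qed

\subsection{Proof of Proposition \ref{prop_riccati}}

For $\zeta=(\zeta_0,\zeta_1)$, set $q(\zeta)=\frac12\langle P\zeta_0,\zeta_0\rangle-\frac12\langle N\zeta_1,\zeta_1\rangle$. For a pair $(z,v)$ on $[0,\tau]$, set $\cost^0(z,v)=\frac12\int_0^\tau(\Vert z\Vert_Q^2+\Vert v\Vert_R^2)$. We use two facts from \cite[Section 2]{ATZ1} about the system $\dot z=Az+Bv$.

First, $\frac12\langle Pz,z\rangle$ and $-\frac12\langle Nz,z\rangle$ are its forward and backward stabilization costs. By dynamic programming, its solutions satisfy
\begin{equation}\label{LQ}
\cost^0(z,v)\geq\tfrac12\langle\mathtt Xz(0),z(0)\rangle-\tfrac12\langle\mathtt Xz(\tau),z(\tau)\rangle,\qquad\mathtt X\in\{P,N\}.
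\end{equation}
Second, for large $\tau$ the minimizer of $\cost^0$ with endpoints $\zeta$ depends linearly and continuously on $\zeta$, and its cost is $q(\zeta)+\mathrm O(e^{-\nu\tau})$ for some $\nu>0$. By the Banach--Steinhaus theorem, the remainder is uniform on bounded sets.

Let $x^n\rightharpoonup x=(x_0,x_1)$ in $X\times X$, and set $\zeta^n=x^n-x$. Since $q(x^n)-q(x)-q(\zeta^n)\to0$, we must prove that
$$
d_n=h(x^n)-h(x)-q(\zeta^n)\to0 .
$$
Below, $\tau$ is a large integer, and $\mathrm o(1)$ refers to $n\to+\infty$ with $\tau$ fixed.

\paragraph{Upper bound.}
Choose $a\in\mathcal A$ with $h(x)=h(x_0,a)+h(a,x_1)$. Let $(y,u)$ be optimal from $x_0$ to $a$ in time $\tau$. Let $(z_n,v_n)$ be the LQ minimizer from $\zeta_0^n$ to $0$, which tends weakly to $0$. By \eqref{weakcont} and \eqref{Fcompact}, the pair $(y+z_n,u+v_n)$ solves \eqref{sys} up to an error tending to $0$ in $L^1$, and
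\begin{equation}\label{additive}
\cost_{[0,\tau]}(y+z_n,u+v_n)=\cost_{[0,\tau]}(y,u)+\cost^0(z_n,v_n)+\mathrm o(1).
\end{equation}
We remove the error by Lemma \ref{lem_correct}. Since $h(a,a)=0$,
$$
h(x_0^n,a)\leq V_\tau(x_0^n,a)-c\tau\leq V_\tau(x_0,a)-c\tau+\tfrac12\langle P\zeta_0^n,\zeta_0^n\rangle+Ce^{-\nu\tau}+\mathrm o(1).
$$
The term $h(a,x_1^n)$ is bounded in the same way. Adding the two bounds, and letting $n$ and then $\tau$ tend to $+\infty$, gives $\limsup d_n\leq0$.

\paragraph{Lower bound.}
Pass to a subsequence realizing $\liminf d_n$. Choose $T_n\to+\infty$ with $V_{T_n}(x^n)-cT_n\leq h(x^n)+1/n$. These numbers are bounded above, by the upper bound just proved. By Lemma \ref{lem_pmp}, the optimal trajectories $(y_n,u_n)$ lift to $M$-extremals for a single $M$.

Extract a weak limit $(y,u)$ on $[0,2\tau]$, and set $(z_n,v_n)=(y_n-y,u_n-u)$. Apply Lemma \ref{lem_dicho} at time $\tau$ to the extremals of indices $n$ and $m$, and let $m\to+\infty$. This gives $\Vert z_n(\tau)\Vert\leq Ce^{-\nu\tau}+\mathrm o(1)$.

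By \eqref{Fcompact}, $(z_n,v_n)$ solves the linear system up to an error tending to $0$ in $L^1$. Moreover \eqref{additive} still holds. Hence \eqref{LQ} gives
$$
\cost_{[0,\tau]}(y,u)\leq\cost_{[0,\tau]}(y_n,u_n)-\tfrac12\langle P\zeta_0^n,\zeta_0^n\rangle+Ce^{-\nu\tau}+\mathrm o(1).
$$
Replace $(y_n,u_n)$ with $(y,u)$ on $[0,\tau]$, and remove the mismatch on $[\tau,\tau+1]$ by Lemma \ref{lem_correct}. Do the same on $[T_n-\tau,T_n]$, using \eqref{LQ} with $N$. The new trajectory joins $x_0$ to $x_1$, so
$$
V_{T_n}(x)\leq V_{T_n}(x^n)-q(\zeta^n)+Ce^{-\nu\tau}+\mathrm o(1),
$$
with $C$ independent of $\tau$. Therefore $\liminf d_n\geq0$. \qed

\section{Additional results for wave and transport equations}

\subsection{Setting and main results}

Let $\Omega\subset\R^d$, $d\leq3$, be a smooth bounded domain with outer normal $\mathbf n$, and let $x_*\notin\overline\Omega$. We assume that the open set $\omega\subset\Omega$ satisfies the \emph{multiplier condition}: for some $\epsilon>0$, it contains all points of $\Omega$ within distance $\epsilon$ of
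$$
\{x\in\partial\Omega\ \mid\ (x-x_*)\cdot\mathbf n(x)>0\}.
$$
We consider
\begin{equation}\label{wave}
\partial_t^2\phi-\Delta\phi+f(\phi)=\mathbf 1_\omega u,\qquad\phi_{\vert\partial\Omega}=0,
\end{equation}
with state $y=(\phi,\partial_t\phi)\in X=H_0^1(\Omega)\times L^2(\Omega)$ and $U=L^2(\omega)$. The weights $Q,R$ and the targets $y_d,u_d$ are as in Section 1. The potential $W$ is any nonnegative $C^2$ function of finitely many continuous linear functionals of $y$, for instance $W=0$.

\begin{theorem}\label{thm_wave}
In this setting, let $f\in C^2(\R)$ satisfy $\vert f''(s)\vert\leq C(1+\vert s\vert)$. Then \ref{H1}--\ref{H3} hold. Consequently, for every $G$ as in \eqref{value}, either $V_T/T\to+\infty$, or the conclusions of Theorem \ref{thm_main} and Proposition \ref{prop_traj} hold.

If in addition $f$ is globally Lipschitz, or if $d=3$ and $f(s)=s^3$, then \ref{HC} holds. In these cases the expansion holds for all fixed endpoints $y_0,y_1\in X$, and Propositions \ref{prop_split} and \ref{prop_riccati} apply.
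\end{theorem}

The first part includes the focusing nonlinearity $f(s)=-s^3$, for which solutions can blow up. The second part includes the sine-Gordon equation.

\begin{remark}\label{rem_periodic}
The steady turnpike can fail here. Take $f=0$, $y_d=0$, $u_d=0$, and $Q=R=\mathrm{id}$, with the energy norm on $X$. Let $\Pi$ be the orthogonal projection onto the phase plane of the first eigenmode, and let $W(y)=\frac12(\Vert\Pi y\Vert^2-\frac32)^2$. Then $L\geq\frac58+\frac12\Vert u\Vert^2$, and $L=\frac58$ along the free oscillation of that mode with $\Vert y\Vert=1$. Thus $c=\frac58$. On the other hand, a steady state with a small control is small, and its running cost is close to $\frac98$. Hence $c<\bar V$.
\end{remark}

Our last result shows that exact controllability alone does not imply the expansion, even for a linear system controlled everywhere. On $\mathbb T=\R/\mathbb Z$, with $X=U=L^2(\mathbb T)$, consider
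\begin{equation}\label{transport}
\partial_ty+\partial_xy=u,\qquad L(y,u)=\int_{\mathbb T}\Big(\tfrac12y^2+\tfrac12u^2+2\cos^2y\Big)\,dx .
\end{equation}

\begin{theorem}\label{thm_counter}
Problem \eqref{transport} satisfies the standing regularity assumptions, \ref{H1}, \ref{H2} and \ref{HC}. There is $y_0\in X$ such that $V_T(y_0,y_0)-cT$ has no limit as $T\to+\infty$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm_wave}}\label{sec_wave_proof}

Here $F(\phi,\psi)=(0,-f(\phi))$. By H\"older's inequality and the embedding $H_0^1\subset L^6$, the map $F$ is $C^1$, its differential is Lipschitz on bounded sets, and $\Vert F(y)\Vert\leq C(1+\Vert y\Vert^3)$. Fix $T_0>2\max_{x\in\overline\Omega}\vert x-x_*\vert$.

\emph{Assumption \ref{H1}.} A bound on the cost gives a bound on $\int_0^{T_0}(\Vert y\Vert^2+\Vert u\Vert^2)$, hence on $\Vert y(t_0)\Vert$ for some $t_0$. Since $A$ generates a group, Duhamel's formula applies in both directions of time, and
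$$
\Vert y(t)\Vert\leq C+C\,\Big\vert\int_{t_0}^t\Vert y(s)\Vert^2\,\Vert y(s)\Vert\,ds\Big\vert .
$$
Gronwall's lemma, with the integrable coefficient $\Vert y\Vert^2$, bounds $\Vert y\Vert_\infty$. Only the group property and the cubic growth have been used.

\emph{Assumption \ref{H2}.} We use the following observability estimate (see \cite{FYZ,DZZ}; it is recalled in \cite[Appendix A]{LM}). For $\omega$ and $T_0$ as above, the solutions of $\partial_t^2p-\Delta p+b(t,x)p=0$ with Dirichlet conditions satisfy
$$
\Vert(p(0),\partial_tp(0))\Vert_{L^2\times H^{-1}}\leq C\Vert p\Vert_{L^2((0,T_0)\times\omega)},
$$
where $C$ is uniform for $b$ in bounded subsets of $L^\infty(0,T_0;L^3(\Omega))$. Along paths of size $r$, the potential $b=f'(\phi)$ is bounded in that space. Time reversal and the duality between observability and controllability give \ref{H2}.

\emph{Assumption \ref{H3}.} Free waves satisfy $\Vert\phi\Vert_{L^5(0,T_0;L^{10})}\leq C\Vert y(0)\Vert$. For $d=3$ this is the Strichartz estimate \cite[Theorem 1.1]{BSS}, and for $d\leq2$ it follows from the Sobolev embedding. By Duhamel's formula and Minkowski's inequality, the first components of the paths of size $r$ are bounded in $L^5(0,T_0;L^{10})$.

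For two such paths, let $z=\phi'-\phi$ and $m=\Vert1+\vert\phi\vert+\vert\phi'\vert\Vert_{L^{10}}$. H\"older's inequality gives
$$
\Vert f(\phi')-f(\phi)-f'(\phi)z\Vert_{L^2}\leq Cm\Vert z\Vert_{L^5}^2,\qquad
\Vert f(\phi')-f(\phi)\Vert_{L^2}\leq Cm^2\Vert z\Vert_{L^5}.
$$
Let $J$ send $(\phi,\psi)$ to $\phi\in L^5(\Omega)$ together with the finitely many functionals on which $W$ depends. This operator is compact, and both \ref{H3} and \eqref{Fcompact} follow.

\emph{Assumption \ref{HC}.} If $f$ is globally Lipschitz, then \eqref{wave} is exactly controllable in time $T_0$ by \cite{FYZ}. For $d=3$ and $f(s)=s^3$, it is proved in \cite{JL} that any two states can be joined, in a time depending on their norms, when $\omega$ satisfies the geometric control condition. That condition follows from the multiplier condition. Finally, the observability estimate with $b=0$ shows that $(A,B)$ is exactly controllable, as required in Proposition \ref{prop_riccati}. \qed

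\subsection{Proof of Theorem \ref{thm_counter}}

The operator $A=-\partial_x$ generates a unitary group, $B=\mathrm{id}$ and $F=0$. This gives \ref{H1}, \ref{H2} and \ref{HC}. The potential $W(y)=\int2\cos^2y$ has the gradient $-2\sin2y$, which is Lipschitz on $L^2$.

Let $w(s)=\frac12s^2+2\cos^2s$ and $m=\min w$. The function $w$ is even and $w(0)>w(\pi/2)$, so $m=w(\pm s_0)$ for some $s_0>0$. Let $y_0$ be equal to $s_0$ on $[0,\frac12)$ and to $-s_0$ on $[\frac12,1)$. We always have $V_T(y_0,y_0)\geq mT$, and the control $u=0$ gives equality when $T$ is an integer. Hence $c=m$.

Let $T\in\frac12+\mathbb N$, and consider a trajectory from $y_0$ to $y_0$. For almost every $x$, the function $q(t)=y(t,x+t)$ satisfies $\dot q(t)=u(t,x+t)$. It goes from $y_0(x)$ to $y_0(x+\frac12)=-y_0(x)$. Therefore
$$
\int_0^T\Big(\tfrac12\dot q^2+w(q)-m\Big)dt\geq\int_{-s_0}^{s_0}\sqrt{2(w(s)-m)}\,ds=:\kappa>0 .
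$$
Integrating in $x$ gives $V_T(y_0,y_0)-cT\geq\kappa$, whereas this quantity vanishes for integer $T$. \qed

\medskip

In this example the optimal trajectory for integer $T$ satisfies $\Vert y(t+\varepsilon)-y(t)\Vert^2=8s_0^2\varepsilon$ for $0\leq\varepsilon\leq\frac12$. The errors in Step 1 of Section \ref{sec_main_proof} then add up to a multiple of $s$ instead of $s^2/T$.

\section{Conclusion}

Under \ref{H1}--\ref{H3}, the value either grows superlinearly or has a two-term expansion, whether or not a turnpike exists. Under global controllability, the second term for fixed endpoints is still made of a forward and a backward stabilization cost. Both are directed towards a recurrent extremal, which replaces the steady state of \cite{ATZ1,ATZ2}. We mention two questions that remain open.

\paragraph{Size of the remainder}
In the LQ case the remainder is exponentially small. Here we have a rate for the increments \eqref{marginal}, but none for the remainder in \eqref{expansion}. Such a rate should depend on the dynamics near $\mathcal A$.

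\paragraph{Geometric control condition}
In Theorem \ref{thm_wave}, the multiplier condition provides \ref{H2}. To verify \ref{H2} under the geometric control condition alone, one would need a unique continuation property for waves with time-dependent potentials, which is not available in that generality. We do not know whether the expansion holds for all such control regions.

\begin{thebibliography}{99}

\bibitem{ATZ1} V. A\v{s}kovi\'c, E. Tr\'elat, H. Zidani, \emph{Linear quadratic optimal control turnpike in finite and infinite dimension: two-term expansion of the value function}, arXiv:2312.15938.

\bibitem{ATZ2} V. A\v{s}kovi\'c, E. Tr\'elat, H. Zidani, \emph{Two-term large-time asymptotic expansion of the value function for dissipative nonlinear optimal control problems}, Math. Control Relat. Fields 14 (2024), 1501--1516.

\bibitem{BZ} E. Bayraktar, A. Zitridis, \emph{Long-time behavior of first-order Hamilton--Jacobi equations in the Wasserstein space}, arXiv:2611.01479.

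\bibitem{BSS} M. D. Blair, H. F. Smith, C. D. Sogge, \emph{Strichartz estimates for the wave equation on manifolds with boundary}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009).

\bibitem{CM} P. Cardaliaguet, M. Masoero, \emph{Weak KAM theory for potential MFG}, J. Differential Equations 268 (2020).

\bibitem{CL} I. Chueshov, I. Lasiecka, \emph{Long-time behavior of second order evolution equations with nonlinear damping}, Mem. Amer. Math. Soc. 195 (2008).

\bibitem{DS} A. Davini, A. Siconolfi, \emph{A generalized dynamical approach to the large time behavior of solutions of Hamilton--Jacobi equations}, SIAM J. Math. Anal. 38 (2006).

\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).

\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin, E. Zuazua, \emph{The turnpike property and the long-time behavior of the Hamilton--Jacobi--Bellman equation for finite-dimensional LQ control problems}, arXiv:2006.10430.

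\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin, E. Zuazua, \emph{Turnpike in Lipschitz-nonlinear optimal control}, arXiv:2011.11091.

\bibitem{Fathi} A. Fathi, \emph{Sur la convergence du semi-groupe de Lax--Oleinik}, C. R. Acad. Sci. Paris S\'er. I Math. 327 (1998).

\bibitem{FYZ} X. Fu, J. Yong, X. Zhang, \emph{Exact controllability for multidimensional semilinear hyperbolic equations}, SIAM J. Control Optim. 46 (2007).

\bibitem{HR} J. K. Hale, G. Raugel, \emph{Regularity, determining modes and Galerkin methods}, J. Math. Pures Appl. 82 (2003).

\bibitem{HMR} Y. Hu, P.-Y. Madec, A. Richou, \emph{A probabilistic approach to large time behaviour of mild solutions of Hamilton--Jacobi--Bellman equations in infinite dimension}, arXiv:1406.5993.

\bibitem{JL} R. Joly, C. Laurent, \emph{Stabilization for the semilinear wave equation with geometric control condition}, Anal. PDE 6 (2013).

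\bibitem{Leizarowitz} A. Leizarowitz, \emph{Infinite horizon autonomous systems with unbounded cost}, Appl. Math. Optim. 13 (1985).

\bibitem{LM} J. Lemoine, A. M\"unch, \emph{Constructive proof of the exact controllability for semi-linear wave equations}, arXiv:2101.06446.

\bibitem{Mane} R. Ma\~n\'e, \emph{Generic properties and problems of minimizing measures of Lagrangian systems}, Nonlinearity 9 (1996).

\bibitem{Pighin} D. Pighin, \emph{The turnpike property in semilinear control}, arXiv:2004.03269.

\bibitem{PZ} A. Porretta, E. Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim. 51 (2013).

\bibitem{SM} H. S\'anchez Morgado, \emph{Weak KAM theory for subriemannian Lagrangians}, arXiv:2201.00843.

\bibitem{TZZ} E. Tr\'elat, C. Zhang, E. Zuazua, \emph{Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces}, SIAM J. Control Optim. 56 (2018).

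\bibitem{TZ} E. Tr\'elat, E. Zuazua, \emph{Turnpike in optimal control and beyond: a survey}, arXiv:2503.20342.

\bibitem{TW} M. Tucsnak, G. Weiss, \emph{Observation and control for operator semigroups}, Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
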